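# THE LIMITS OF COMPLEXITY SEPARATION FOR AVERAGED STATIONARITY IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated objectives often split into two data modes, which the server approximates with Hessian errors $\delta_f\le\delta_g$. To make the gradient small at one point, each mode needs a number of communications that depends only on its own error. We ask whether this separation survives when the goal is a small *average* of gradients over points within distance $\rho$ of each other, as in Goldstein stationarity. It does not. For initial gap $\Delta$ and $\rho\le\Delta/\varepsilon$, mode $c$ needs on the order of

$$\min\left\{\frac{\delta_c\Delta}{\varepsilon^2},\ \frac{\delta_c^{2/3}\Delta}{\rho^{1/3}\varepsilon^{5/3}},\ \frac{\Lambda^{1/2}\Delta}{\rho^{1/2}\varepsilon^{3/2}}\right\}$$

calls, where $\Lambda$ is the sum of $\delta_f$, $\delta_g$ and the server's curvature bound. One algorithm attains both counts. It is optimal among randomized methods up to constants for a smooth server loss, and up to one logarithm for a weakly convex one. The lower bound for each mode holds however large the budget of the other is.

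## 1 INTRODUCTION

Communication is often the main cost of federated training. A server with its own data can reduce this cost by using its loss $h_1$ as a proxy for the global objective $h$ (Shamir et al., 2014; Kovalev et al., 2022). The proxy is usually better on common data than on rare data. This leads to the non-convex problem

$$\min_{x\in\mathbb R^d}\big[h=f+g=h_1+r_f+r_g\big],\qquad r_f=f-f_1,\quad r_g=g-g_1,\tag{1}$$

where $f$ and $g$ are the losses on common and rare modes, and $h_1=f_1+g_1$. Evaluating $r_f$ or $r_g$ requires contacting the corresponding clients.

For this problem, Anonymous (n.d.) proposed `HASCA`. It calls the two modes $\mathcal O(\delta_f\Delta/\varepsilon^2)$ and $\mathcal O(\delta_g\Delta/\varepsilon^2)$ times, where $\delta_c$ bounds the Hessian of $r_c$. The guarantee is stated in the form

$$\mathbb E\Big\|\frac1T\sum_{t}\nabla h(x^t)\Big\|^2\le\varepsilon^2.\tag{2}$$

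**Averaging inside the norm.** In (2), gradients at different iterates may cancel. The proof of the accompanying lower bound concerns the gradient at a single point, so it does not determine the cost of (2). The distinction matters beyond that paper: when the averaged points must be close to each other, (2) certifies Goldstein stationarity, a standard target in non-convex optimization. We therefore ask:

*How often must each mode be contacted when gradients may cancel, and do the two complexities still separate?*

**Separation fails.** Take $h_1=0$ and write $A_c=\delta_c\Delta/\varepsilon^2$. With $g$ absent, $\mathcal O(A_f^{1/2})$ calls of $f$ give (2). Exact separation would thus mean $A_f^{1/2}$ and $A_g^{1/2}$ calls. We prove that the correct orders are

$$\min\{A_f^{2/3},\,A_g^{1/2}\}\quad\text{and}\quad A_g^{1/2}.$$

Skipping the common mode saves only a constant factor until $\delta_g/\delta_f$ exceeds $A_f^{1/3}$. Beyond this threshold, its cost stops depending on $\delta_g$.

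## 2 NOTATION

We count the calls of each mode $c\in\{f,g\}$ separately. Computation on the server is not charged. We use two notions of accuracy.

• **$(\rho,\varepsilon)$-solution.** This is a finite list of points, of diameter at most $\rho\in(0,\infty]$, such that some convex combination of the gradients of $h$ at these points has norm at most $\varepsilon$. Criterion (2) corresponds to $\rho=\infty$.

• **$(\rho,\varepsilon)$-Goldstein stationary point.** This is a point $x$ such that the convex hull of $\{\nabla h(x'):\|x'-x\|\le\rho\}$ contains a vector of norm at most $\varepsilon$. Every point of a $(\rho,\varepsilon)$-solution has this property.

With $\bar\rho=\min\{\rho,\Delta/\varepsilon\}$ and $\Lambda$ from Section 5, we write

$$\mathcal N(\delta)=\min\left\{\frac{\delta\Delta}{\varepsilon^2},\ \frac{\delta^{2/3}\Delta}{\bar\rho^{1/3}\varepsilon^{5/3}},\ \frac{\Lambda^{1/2}\Delta}{\bar\rho^{1/2}\varepsilon^{3/2}}\right\}.\tag{3}$$

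## 3 OUR CONTRIBUTION

• **Impossibility of exact separation.** Every randomized method needs $\Omega(\mathcal N(\delta_c))$ calls of mode $c$, whatever its budget for the other oracles. To our knowledge, this is the first lower bound for Goldstein stationarity in which one summand raises the oracle cost of another.

• **A method matching both bounds.** A single run uses $\mathcal O(\mathcal N(\delta_f))$ and $\mathcal O(\mathcal N(\delta_g))$ calls. Hence there is no trade-off between the two budgets.

• **Improvement on `HASCA` in its own criterion.** For (2), we reduce the cost of mode $c$ from $A_c$ to at most order $A_c^{2/3}$, however large the smoothness constant of the server is.

• **Coordinate-based heterogeneity.** The same law governs two blocks of parameters when the server's smoothness constant dominates the similarity constants.

## 4 RELATED WORKS

### 4.1 COMPLEXITY SEPARATION

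Gradient sliding (Lan, 2016) lets the summands of a convex objective be queried at different rates. Lan and Ouyang (2016) obtained exact separation for two smooth convex summands. Kovalev et al. (2022) applied sliding under Hessian similarity, and Bylinkin et al. (2026) treated two modes for strongly convex $h$. The closest work to ours is the non-convex analysis of Anonymous (n.d.), from which we take the model and the randomly refreshed gradient.

### 4.2 AVERAGED GRADIENTS

Zhang et al. (2020) initiated the complexity analysis of the notion of Goldstein (1977). Kornowski (2026) proved tight lower bounds for a single Lipschitz objective. For a single smooth objective with exact gradients, Cutkosky et al. (2023) obtained the rate $\rho^{-1/3}\varepsilon^{-5/3}$, and essentially $\rho^{-1/2}\varepsilon^{-3/2}$ when the Hessian is Lipschitz. Their first rate uses the smoothness of the whole objective. In (3), the same exponents appear with the constant of one mode only, and we show that they are necessary.

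The acceleration mechanism we use is known. Momentum with exponentially distributed steps is due to Even et al. (2021), and Zhang and Cutkosky (2024) used exponential scaling for non-convex problems. Hermant et al. (2026, Lemma 4) proved an energy inequality for such momentum assuming only a Lipschitz gradient. With explicit steps and no skipped mode, our Lemma 1 is a discrete analogue of theirs. We claim no credit for single-oracle acceleration. Our subject is the cost of each oracle when there are several.

## 5 SETUP

All functions in (1) are twice continuously differentiable.

**Assumption 1.** *The initial point satisfies $h(x^0)-\inf h\le\Delta$.*

**Assumption 2.** *For all $x$, $\|\nabla^2r_f(x)\|\le\delta_f$ and $\|\nabla^2r_g(x)\|\le\delta_g$, where $0<\delta_f\le\delta_g$.*

**Assumption 3.** *For some $\ell\ge0$, either (a) $\|\nabla^2h_1(x)\|\le\ell$ for all $x$, or only (b) $\nabla^2h_1(x)\succeq-\ell I$ for all $x$.*

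Any convex server loss satisfies (b) with $\ell=0$. We set $\Lambda=\ell+\delta_f+\delta_g$ and assume $\varepsilon^2\le\delta_f\Delta$, so that $\mathcal N(\delta_c)\ge1$.

## 6 ALGORITHMS AND ANALYSIS

### 6.1 MODE-BASED STRUCTURED HETEROGENEITY

Algorithm 1 maintains a momentum vector that tracks the sum of about $T$ recent gradients. A stale gradient would bias this sum. Therefore, when a mode is refreshed, we add the observed change to the momentum with weight $1/p_c$, as in SAGA-type estimators (Defazio et al., 2014). For very small $\delta_c$ the bias costs less than the resulting variance, and we omit the correction.

Given $T$, put $\kappa_c=\delta_c/\Lambda$ and

$$\theta=\frac1{4\Lambda},\qquad \nu=\frac1{64\sqrt T},\qquad p_c=\min\{1,\ 64\kappa_cT,\ 64(\kappa_c^2T)^{1/3}\},\qquad \gamma_c=\begin{cases}1/p_c,&\kappa_cT^2>1,\\0,&\text{otherwise.}\end{cases}$$

Let $\mathcal S=\{c:p_c<1\}$ be the set of *skipped* modes. Put $r=\sum_{c\in\mathcal S}r_c$ and $F=h-r$.

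---

**Algorithm 1** Skipped aggregation with corrected momentum

**Input:** initial point $x^0$, window length $T$, number of iterations $N$

1. Set $m^0=0$, and $e_c^0=\nabla r_c(x^0)$ for $c\in\mathcal S$. For $t=0,\dots,N-1$, perform Lines 2–5.
2. Draw $\tau_t\sim\mathrm{Exp}(1)$. Set $y^t=x^t-\frac\theta4\tau_tm^t$ and $e^t=\sum_{c\in\mathcal S}e_c^t$.
3. Under Assumption 3(a), set $x^{t+1}=y^t-\theta(\nabla F(y^t)+e^t)$ and $w^t=y^t$.
   Under Assumption 3(b), find $x^{t+1}$ with $\|\nabla A^t(x^{t+1})\|\le\frac\nu\theta\|x^{t+1}-y^t\|$ and set $w^t=x^{t+1}$, where
   $$A^t(x)=F(x)+\langle e^t,x-y^t\rangle+\tfrac1{2\theta}\|x-y^t\|^2.$$
4. Independently for each $c\in\mathcal S$, set $e_c^{t+1}=\nabla r_c(y^t)$ with probability $p_c$, and $e_c^{t+1}=e_c^t$ otherwise.
5. Set $q^t=(y^t-x^{t+1})/\theta$ and
   $$v^t=m^t+q^t+\sum_{c\in\mathcal S}\gamma_c(e_c^{t+1}-e_c^t),\qquad m^{t+1}=(1-1/T)v^t.$$

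**Output:** $w^i,\dots,w^{i+T-1}$, where $i$ is uniform on $\{0,\dots,N-T\}$

---

The main step of the analysis is that the dissipated energy absorbs the errors caused by skipping.

**Lemma 1.** *Under Assumptions 1–3, both*

$$\mathcal Q^2=\sum_{t<N}\mathbb E\|q^t\|^2\qquad\text{and}\qquad\mathcal V^2=\mathbb E\|v^{N-1}\|^2+\frac1T\sum_{t<N-1}\mathbb E\|v^t\|^2$$

*are at most $64\Lambda\Delta$.*

**Theorem 1.** *Under Assumptions 1–3, let $\bar G$ be the average of $\nabla h$ over the output list. If $N=T$, then $\mathbb E\|\bar G\|^2\le256\Lambda\Delta/T^2$. If $N\ge2T$, then*

$$\mathbb E\|\bar G\|^2\le\frac{2^{11}\Lambda\Delta}{NT},\qquad \mathbb E\big[\operatorname{diam}(\text{output})^2\big]\le\frac{32T^3\Delta}{\Lambda N}.$$

**Corollary 1.** *Under Assumptions 1, 2 and 3(a), Algorithm 1 with suitable $T,N$ finds a $(\rho,\varepsilon)$-solution with probability at least $2/3$ using*

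$$\mathcal O(\mathcal N(\delta_f)),\ \ \mathcal O(\mathcal N(\delta_g))\quad\text{calls of }\nabla r_f,\ \nabla r_g.$$

*It achieves (2) for the whole sequence $(w^t)$ with $\mathcal O(\min\{A_c^{2/3},\sqrt{\Lambda\Delta}/\varepsilon\})$ expected calls of mode $c$. Under Assumption 3(b), the same bounds hold with an extra factor $\log(2+\Lambda\bar\rho/\varepsilon)$ for the modes that are not skipped.*

Each mode passes through three regimes as the averaging radius grows.

| Radius | Active term in (3) | Treatment of mode $c$ |
|---|---|---|
| $\bar\rho\le\varepsilon/\delta_c$ | first | stale gradient, as in `HASCA` |
| $\varepsilon/\delta_c\le\bar\rho\le\varepsilon\Lambda^3/\delta_c^4$ | second | stale gradient with corrected momentum |
| $\bar\rho\ge\varepsilon\Lambda^3/\delta_c^4$ | third | called at every iteration |

Corollary 1 also shows that the $\Omega(\delta_c/\varepsilon^2)$ bound of Anonymous (n.d., Theorem 2) must be read as a statement about a single point. It does not hold for criterion (2).

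#### 6.1.1 LOWER BOUNDS

**Definition 1.** *An algorithm may use randomness and arbitrary computation. It adaptively requests values and gradients of $r_f$, $r_g$ and $h_1$, and points $\operatorname{prox}_{\theta h_1}(x)$ with $\theta\ell<1$. It then outputs a list of points. The total number of requests and output points is bounded by an arbitrary number that does not depend on the dimension.*

We call an algorithm *zero-respecting* if it starts at $0$ and its points vanish in every coordinate in which all previous vector answers vanished. Linear-span methods have this property.

Our hard instance contains a periodic pointer that selects among $n$ hidden directions. The mode being counted pushes along the selected direction, and only its oracle can reveal that direction. Once the algorithm has moved along it, a stiffer summand converts the push into a slope along the pointer. In both situations the gradient has a negative inner product with one fixed vector, so averaging cannot cancel it. The revealing part has curvature $\sqrt n$, and the stiff part has curvature $n$. At radius of order $n$, these produce the exponents $2/3$ and $1/2$.

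**Theorem 2.** *There is a universal $\eta_0>0$ with the following property. Let $c\in\{f,g\}$, $\rho<\infty$ and $\varepsilon^2\le\eta_0\delta_c\Delta$. For every algorithm that calls $r_c$ at most $\eta_0\mathcal N(\delta_c)$ times, there is a problem satisfying Assumptions 1, 2 and 3(a) on which, with probability at least $0.9$, the output is not a $(\rho,\varepsilon)$-solution. Moreover:*

1. *If $\rho\le\eta_0\Delta/\varepsilon$, then on this event no output point is $(\rho,\varepsilon)$-Goldstein stationary.*
2. *If $\ell\le\delta_g$, one can take $h_1=0$.*
3. *For zero-respecting algorithms, the bound also holds with $\rho=\infty$.*

Assumption 3(a) implies 3(b), so Theorem 2 applies to both variants of Corollary 1.

### 6.2 COORDINATE-BASED STRUCTURED HETEROGENEITY

Now let $h$ depend on two blocks $(x,y)$. Let $\delta_x,\delta_y,\delta_{xy}$ bound the norms of the corresponding blocks of $\nabla^2(h-h_1)$. The two charged oracles return $\nabla_x(h-h_1)$ and $\nabla_y(h-h_1)$.

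**Corollary 2.** *Suppose Assumptions 1 and 3(a) hold, $\delta_{xy}\le\delta_x\le\delta_y\le\ell$, $\rho<\infty$ and $\varepsilon^2\le\eta_0\delta_x\Delta$. Take $\Lambda=\ell$ in (3). The optimal numbers of calls for a $(\rho,\varepsilon)$-solution are $\Theta(\mathcal N(\delta_x))$ and $\Theta(\mathcal N(\delta_y))$, and one method attains both.*

## 7 DISCUSSION

Fix $\rho$ and the problem constants, and let $\varepsilon\to0$. Both modes eventually enter the third regime, where they cost the same up to a constant or logarithmic factor. Thus, at high accuracy, the advantage of the better approximated mode disappears.

Three cases remain open. We do not know whether the logarithm under Assumption 3(b) is necessary. For $\ell>\delta_g$, Theorem 2 does not cover a server that solves non-convex proximal problems globally. For unrestricted randomized methods, it covers every finite $\rho$ but not $\rho=\infty$.

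# APPENDIX

## A PROOF OF LEMMA 1

For a random sequence $z=(z^t)_{t<N}$, write $[\![z]\!]=(\sum_t\mathbb E\|z^t\|^2)^{1/2}$. Put $a=1/64$ and $\mathcal E=\max\{\mathcal Q,\mathcal V\}$. Then

$$\nu=a/\sqrt T,\qquad [\![m]\!]\le[\![v]\!]\le\sqrt T\,\mathcal E.$$

All updates have at most linear growth and $\tau_t$ is independent of the past, so $\mathcal E<\infty$. Define $d_c^t=\nabla r_c(y^t)-e_c^t$ and $d^t=\sum_{c\in\mathcal S}d_c^t$.

**Step 1: one iteration.** We construct a function $V_t$ with Lipschitz gradient, determined before $\tau_t$ is drawn, such that

$$V_t(x^t)\le h(x^t),\qquad h(x^{t+1})\le V_t(y^t)-\tfrac\theta3\|q^t\|^2+\theta\|d^t\|\|q^t\|,\tag{4}$$

$$\|\nabla V_t(y^t)-q^t-d^t\|\le2\nu\|q^t\|,\qquad\|\nabla h(w^t)-q^t-d^t\|\le2\nu\|q^t\|.\tag{5}$$

In case (a), take $V_t=h$. Then $\nabla h(y^t)=q^t+d^t$, and (4) follows from the $\Lambda$-smoothness of $h$.

In case (b), take

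$$V_t(y)=r(y)+\min_x\Big\{F(x)+\langle e^t,x-y\rangle+\tfrac1{2\theta}\|x-y\|^2\Big\}.$$

Choosing $x=y$ gives $V_t\le h$. The inner problem is $\frac3{4\theta}$-strongly convex. Its minimizer $x_*(y)$ is Lipschitz in $y$, and

$$\nabla V_t(y)=\nabla r(y)-e^t+(y-x_*(y))/\theta.$$

Line 3 and strong convexity give

$$\|x^{t+1}-x_*(y^t)\|\le\tfrac43\theta\nu\|q^t\|,\qquad A^t(x^{t+1})-\min A^t\le\theta\nu^2\|q^t\|^2.$$

The first inequality proves the first half of (5). The second, together with the $\Lambda$-smoothness of $r$, gives

$$\begin{aligned}h(x^{t+1})&=A^t(x^{t+1})+\theta\langle e^t,q^t\rangle-\tfrac\theta2\|q^t\|^2+r(x^{t+1})\\&\le V_t(y^t)-\theta\langle d^t,q^t\rangle-\theta\big(\tfrac38-\nu^2\big)\|q^t\|^2.\end{aligned}$$

This proves (4). Finally,

$$\nabla h(x^{t+1})-q^t-d^t=\nabla A^t(x^{t+1})+\nabla r(x^{t+1})-\nabla r(y^t).$$

Since $p_c<1$ implies $\kappa_c\le\nu$, the right side has norm at most $(\nu+\nu/2)\|q^t\|$. This completes (5).

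**Step 2: staleness.** Let $\pi^t=\|y^t-x^t\|+\|x^{t+1}-y^t\|$. Since $\mathbb E\tau_t^2=2$,

$$[\![\pi]\!]\le\tfrac{\sqrt2}4\theta[\![m]\!]+\theta\mathcal Q\le2\theta\sqrt T\,\mathcal E.\tag{6}$$

The same bound holds for the sequence $(y^{t+1}-y^t)_{t<N-1}$.

Let $\iota_c^t$ be the indicator of a refresh in Line 4. Then $d_c^0=0$ and

$$d_c^{t+1}=(1-\iota_c^t)d_c^t+\nabla r_c(y^{t+1})-\nabla r_c(y^t).$$

The coin $\iota_c^t$ is independent of $d_c^t$. By Minkowski's inequality,

$$[\![d_c]\!]\le\sqrt{1-p_c}\,[\![d_c]\!]+2\delta_c\theta\sqrt T\,\mathcal E.$$

As $1-\sqrt{1-p_c}\ge p_c/2$, we obtain $[\![d_c]\!]\le\kappa_c\sqrt T\,\mathcal E/p_c$.

For $c\in\mathcal S$, we have $p_c=\kappa_cT/a$ if $\gamma_c=0$, and $p_c=(\kappa_c^2T)^{1/3}/a$ otherwise. Hence

$$[\![d_c]\!]\le\nu\mathcal E\quad\text{if }\gamma_c=0,\qquad\qquad [\![d_c]\!]/\sqrt{p_c}\le a\mathcal E\quad\text{if }\gamma_c\ne0.\tag{7}$$

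Define

$$G^t=v^t-m^t,\qquad\zeta^t=\sum_{c\in\mathcal S:\,\gamma_c\ne0}(\iota_c^t/p_c-1)\,d_c^t.$$

Given everything before Line 4 of iteration $t$, the vector $\zeta^t$ has mean zero. By (7),

$$[\![d]\!],\ [\![\zeta]\!],\ [\![G-q]\!]\le2a\mathcal E.\tag{8}$$

Also $q^t+d^t=G^t-\zeta^t+\sum_{c\in\mathcal S:\,\gamma_c=0}d_c^t$. Together with (5) and (7), this gives

$$\nabla V_t(y^t)=G^t-\zeta^t+b^t,\qquad\nabla h(w^t)=G^t-\zeta^t+\bar b^t,\qquad[\![b]\!],[\![\bar b]\!]\le4\nu\mathcal E.\tag{9}$$

**Step 3: energy.** Let $\tau\sim\mathrm{Exp}(1)$ and let $\phi$ have a Lipschitz derivative. Integration by parts gives $\mathbb E\phi(\tau)-\phi(0)=\mathbb E\phi'(\tau)$. Apply this conditionally on the past to $\phi(\tau)=V_t(x^t-\theta\tau m^t/4)$:

$$\mathbb E[V_t(y^t)-V_t(x^t)]=-\tfrac\theta4\,\mathbb E\langle G^t+b^t,m^t\rangle.$$

Summing (4), and using (8), (9) and Cauchy–Schwarz, we get

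$$\frac\Delta\theta\ge\frac13\mathcal Q^2-2a\mathcal E^2+\frac14\sum_t\mathbb E\langle G^t,m^t\rangle-a\mathcal E^2.$$

Now $2\langle G^t,m^t\rangle=\|v^t\|^2-\|m^t\|^2-\|G^t\|^2$, with $m^0=0$ and $\|m^{t+1}\|^2\le(1-1/T)\|v^t\|^2$. By (8), $[\![G]\!]^2\le\mathcal Q^2+5a\mathcal E^2$. Therefore

$$2\sum_t\mathbb E\langle G^t,m^t\rangle\ge\mathcal V^2-\mathcal Q^2-5a\mathcal E^2.$$

It follows that

$$4\Lambda\Delta\ge\tfrac5{24}\mathcal Q^2+\tfrac18\mathcal V^2-4a\mathcal E^2\ge\mathcal E^2/16.\qquad\square$$

## B PROOF OF THEOREM 1

Line 5 telescopes to

$$\sum_{t=i}^{i+T-1}G^t=v^{i+T-1}-m^i+\frac1T\sum_{t=i}^{i+T-2}v^t.\tag{10}$$

Let $N=T$. By Cauchy–Schwarz, (10) has $L^2$ norm at most $\sqrt2\,\mathcal V$. The sums of $\zeta^t$ and $\bar b^t$ have $L^2$ norms at most $2a\mathcal E$ and $4a\mathcal E$. By (9), $\mathbb E\|T\bar G\|^2\le4\mathcal E^2\le256\Lambda\Delta$.

Let $N\ge2T$. For any sequence $z$,

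$$\Big(\sum_{i=0}^{N-T}\mathbb E\Big\|\sum_{t=i}^{i+T-1}z^t\Big\|^2\Big)^{1/2}\le T[\![z]\!].\tag{11}$$

For martingale differences, the factor $T$ improves to $\sqrt T$. For $z=G$, identity (10) bounds the left side by $3[\![v]\!]$. Thus, by (9), the left side for $z^t=\nabla h(w^t)$ is at most

$$(3+6a)\sqrt T\,\mathcal E\le4\sqrt T\,\mathcal E.$$

There are at least $N/2$ windows, so $\mathbb E\|\bar G\|^2\le32\mathcal E^2/(NT)$.

The diameter of a window is at most the sum of $\pi^t$ over it. By (6) and (11), its mean square is at most $8\theta^2T^3\mathcal E^2/N$. Lemma 1 gives both claims. $\square$

## C PROOF OF COROLLARY 1

Take

$$T=\big\lceil\sqrt{\Lambda\bar\rho/\varepsilon}\,\big\rceil,\qquad N=\big\lceil2^{14}\Lambda\Delta/(T\varepsilon^2)\big\rceil.$$

Since $T^2\le4\Lambda\Delta/\varepsilon^2$, we have $N\ge2T$. Theorem 1 gives $\mathbb E\|\bar G\|^2\le\varepsilon^2/8$. If $T=1$, the diameter is zero. Otherwise $T^2\le4\Lambda\bar\rho/\varepsilon$, and the mean squared diameter is at most $\bar\rho^2/32$.

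Stop the run if a skipped mode would exceed $1+16Np_c$ calls. By Markov's inequality, the total failure probability is at most $\frac18+\frac1{32}+\frac2{16}<\frac13$. Moreover,

$$Np_c=\mathcal O\Big(\frac{\Lambda\Delta}{\varepsilon^2}\min\Big\{\frac1T,\ \kappa_c,\ \Big(\frac{\kappa_c}T\Big)^{2/3}\Big\}\Big)=\mathcal O(\mathcal N(\delta_c)).$$

For (2), take instead $N=T=\lceil16\sqrt{\Lambda\Delta}/\varepsilon\rceil$ and use the first part of Theorem 1. The expected count is at most $1+\min\{T,64(\kappa_cT^2)^{2/3}\}$.

It remains to implement Line 3 in case (b). Starting from $z_0=y^t$, iterate

$$z_{k+1}=\operatorname{prox}_{\theta h_1}\big(y^t-\theta e^t-\theta\nabla(F-h_1)(z_k)\big).$$

This calls only modes that are not skipped. The proximal map is $\frac43$-Lipschitz, so the iteration contracts by $\frac13$. Hence

$$\|z_{k+1}-z_k\|\le3^{-k}\|z_1-z_0\|,\qquad\|z_{k+1}-z_0\|\ge\tfrac12\|z_1-z_0\|.$$

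The optimality condition gives $\nabla A^t(z_{k+1})=\nabla(F-h_1)(z_{k+1})-\nabla(F-h_1)(z_k)$. Its norm is at most $3^{-k}\|z_{k+1}-y^t\|/\theta$. So $k=\lceil\log_3(1/\nu)\rceil=\mathcal O(\log 2T)$ suffices. $\square$

## D PROOF OF THEOREM 2

Notation in this section is independent of Appendices A–C. The letter $C$ denotes universal constants, and we translate $x^0$ to $0$.

### D.1 THE HARD FUNCTION

Fix integers $n,K\ge1$ and put $\alpha=1/48$. Fix a smooth $\varphi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $0\le\varphi'\le2$. Define

$$\sigma(z)=\varphi(z/\alpha-1),\qquad\chi(z)=\int_0^z\big(1-\varphi(|t|/\alpha-2)\big)dt,\qquad\Sigma(z)=\int_0^z\sigma(t)\big(1-\varphi(t/n-1)\big)dt.$$

These functions are nondecreasing and have the following properties.

- $\sigma=\Sigma=0$ on $(-\infty,\alpha]$, and $\chi(z)=z$ for $|z|\le2\alpha$.
- $|\chi|\le3\alpha$, and $\chi'(z)+\sigma(z)+\sigma(-z)\ge1$ for all $z$.
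- $0\le\Sigma\le2n$, $\Sigma'=\sigma$ on $(-\infty,n]$, and $\Sigma\ge n/2$ on $[n,\infty)$.
- All three are constant on $[2n,\infty)$.

For $j=1,\dots,n$, define the $n$-periodic bump

$$b_j(s)=\sum_{i\equiv j\ (\mathrm{mod}\ n)}\big(\varphi(s-i+1)-\varphi(s-i)\big).$$

The bumps are nonnegative and sum to $1$. At each $s$, all but at most two of them vanish together with their derivatives, and $\sum_j|b_j'|\le4$. Each has integral $1$ over a period. Hence $b_j-1/n$ has a periodic antiderivative $B_j$ with values in $[0,1]$.

For $s\in\mathbb R$ and $y\in\mathbb R^n$, write $z_j=\sqrt n\,y_j$ and set

$$P(y)=\frac1{n^2}\sum_j\Sigma(z_j),\qquad Q(y)=\sum_j\int_0^{-z_j}\sigma(t)\,dt,$$

$$W(s,y)=1+nP(y)+\sum_j\big[b_j(s)\chi(z_j)+B_j(s)\sigma(z_j)\big].$$

Then $Q\ge0$, $0\le W\le5n$, and $P$ is $\frac1n$-Lipschitz.

Take $K$ levels of variables $(s^k,y^k)$ and write $P_k=P(y^k)$. Put $\omega_1=1$ and $\omega_k=\varphi(32P_{k-1}-1)$ for $k\ge2$. The objective $H$ and its revealing part $S$ are

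$$H=\sum_{k=1}^K\big[Q(y^k)-\omega_kW(s^k,y^k)\big],\qquad S=-\sqrt n\sum_{k=1}^K\omega_k\sum_jb_j(s^k)\chi(y_j^k).$$

Note that $S$ applies $\chi$ to $y_j^k$, whereas $W$ applies it to $z_j^k$.

**Lemma 2.**

1. *$H(0)-\inf H\le5nK$, $\|\nabla^2H\|\le Cn$ and $\|\nabla^2S\|\le C\sqrt n$.*
2. *$H-S$ does not depend on $y_j^k$ in the range $|z_j^k|\le\alpha$.*
3. *Let $\partial_k=\partial_{s^k}+n^{-1/2}\sum_j\partial_{y_j^k}$. Wherever $\omega_k=1$ and $P_k\le1/8$, we have $\partial_kH\le-1/2$.*

*Proof.* (1) We have $H(0)=-1$ and $H\ge-5nK$.

The Hessians of $Q$ and $W$ in $y$ are diagonal with entries $\mathcal O(n)$. Since $\sum_j|B_j'|\le2$, we also have $|\partial_s^2W|\le C$ and $\|\partial_s\nabla_yW\|\le C\sqrt n$. Further, $\|\nabla W\|\le Cn$ and $\|\nabla\omega_k\|,\|\nabla^2\omega_k\|\le C/n$. By the product rule, each summand of $H$ has Hessian $\mathcal O(n)$.

The function $\sum_jb_j(s)\chi(y_j)$ and its first two derivatives are $\mathcal O(1)$. So each level of $S$ has Hessian $\mathcal O(\sqrt n)$. Summands whose indices $k$ have equal parity involve disjoint variables, which gives the bounds for $H$ and $S$.

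(2) In this range, the terms of $P$ and $Q$ that contain $y_j^k$ vanish, and so does $\sigma(z_j^k)$. Also $\chi(z_j^k)=\sqrt n\,\chi(y_j^k)$, so the remaining terms cancel in $H-S$.

(3) Omit the level index, and note that $\partial_k=\partial_s+\sum_j\partial_{z_j}$. With $\chi,\sigma,\Sigma$ evaluated at $z_j$,

$$\partial_kW=\sum_jb_j(\chi'+\sigma)+\sum_jb_j'\chi+\sum_jB_j\sigma'+\frac1n\sum_j(\Sigma'-\sigma).$$

The second sum is at least $-12\alpha=-1/4$. The third is nonnegative. The last term is at least $-\frac1n\#\{j:z_j>n\}\ge-2P_k$.

Moreover, $-\partial_kQ=\sum_j\sigma(-z_j)\ge\sum_jb_j\sigma(-z_j)$. Therefore

$$\partial_k(W-Q)\ge1-\tfrac14-2P_k\ge\tfrac12.$$

The only other contribution to $\partial_kH$ arises when $k<K$. It equals $-(\partial_k\omega_{k+1})W(s^{k+1},y^{k+1})\le0$. $\square$

### D.2 HIDING THE COORDINATES

Random hidden directions, and a quadratic term that handles large queries, are standard devices (Woodworth and Srebro, 2016; Carmon et al., 2020). We need a version that controls convex combinations of gradients.

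Let $x=(s,\xi)$, where $s\in\mathbb R^K$ and $\xi$ consists of $nK$ blocks $\xi_j^k\in\mathbb R^D$. Draw independent uniform unit vectors $u_j^k\in\mathbb R^D$ and substitute $y_j^k=\langle u_j^k,\xi_j^k\rangle$.

Choose $\Gamma=\Gamma(n,K)\ge1$ such that $\|\nabla H\|,\|\nabla S\|\le\Gamma$ and $|H|,|S|\le\Gamma(1+\|y\|)$. For a given finite radius $\varrho$, put

$$\mu=\frac1{8\sqrt n(\sqrt n+\varrho)},\qquad R=\varrho+\frac{9\Gamma+1}\mu,\qquad\psi(\xi)=1-\varphi(\|\xi\|/R-2),$$

$$\hat H=\psi H+\tfrac\mu2\|\xi\|^2,\qquad\hat S=\psi S.$$

We have $\|\nabla\psi\|\le2/R$, $\|\nabla^2\psi\|\le C/R^2$ and $R\ge\Gamma$. On the support of $\psi$, we have $|H|,|S|\le4\Gamma R$. Hence $\|\nabla(\psi H)\|\le9\Gamma$, and for a universal $C_0$,

$$\hat H(0)-\inf\hat H\le5nK,\qquad\|\nabla^2\hat S\|\le C_0\sqrt n,\qquad\|\nabla^2(\hat H-\hat S)\|\le C_0n.\tag{12}$$

These bounds remain valid if some of the $u_j^k$ are replaced by zero.

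**Lemma 3.** *Let $X$ be a set of points within distance $\varrho$ of $\bar x=(\bar s,\bar\xi)$. Suppose that $\|\bar\xi\|\ge R$, or that some $k$ satisfies $\omega_k=1$ and $P_k\le1/8$ throughout $X$. Then every convex combination of gradients of $\hat H$ on $X$ has norm greater than $1/6$.*

*Proof.* If $\|\bar\xi\|\ge R$, the derivative of $\hat H$ along $(0,\bar\xi/\|\bar\xi\|)$ is at least $\mu(R-\varrho)-9\Gamma=1$ on $X$.

Otherwise, $\psi=1$ near $X$. Let $I=\{j:\bar y_j^k\le2\sqrt n+\varrho\}$. Let $u$ have component $1$ along $s^k$, component $n^{-1/2}u_j^k$ in block $(k,j)$ for $j\in I$, and zeros elsewhere. Then $\|u\|\le\sqrt2$.

For $j\notin I$, we have $z_j^k>2n$ on $X$, so $\partial_{y_j^k}H=0$ there. By Lemma 2(3), on $X$,

$$\langle\nabla\hat H,u\rangle=\partial_kH+\frac\mu{\sqrt n}\sum_{j\in I}y_j^k\le-\frac12+\mu\sqrt n\,(2\sqrt n+2\varrho)=-\frac14.$$

Finally, $1/(4\sqrt2)>1/6$. $\square$

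**Lemma 4.** *Consider an algorithm with at most $M$ requests and output points in total. Suppose it requests the value and gradient of $\hat S$ at most $Kn/128$ times. Its other requests are values, gradients or proximal points of $\hat H-\hat S$, with proximal parameter less than $1/(C_0n)$. If $D$ is large enough, then with probability at least $0.9$ every output point with $\|\xi\|\le3R$ satisfies $P_K\le1/32$.*

*Proof.* We simulate the oracles while revealing the vectors $u_j^k$ gradually. The *current level* is the first level that is not entirely revealed.

On a call of $\hat S$ with current level $k$, reveal the at most two vectors $u_j^k$ with $b_j(s^k)>0$. If more than $n/64$ vectors of that level are now revealed, reveal the whole level. Other requests reveal nothing. Every request is then answered with the unrevealed vectors replaced by zero.

Completing a level takes more than $n/128$ calls of $\hat S$. So level $K$ is never completed, and at most $n/64$ of its vectors are revealed.

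Consider a query point, a returned proximal point or an output point of the simulation. Call it *bad* if $\|\xi\|\le3R$ and $|z_j^k|\ge\alpha$ for some vector that is unrevealed when the point is produced. Given the simulated past, the unrevealed vectors are independent and uniform. By Chebyshev's inequality, a given point is bad with probability at most

$$\sum_{k,j}\frac{n\|\xi_j^k\|^2}{\alpha^2D}\le\frac{9nR^2}{\alpha^2D}.$$

For large $D$, no point is bad with probability at least $0.9$. We show that on this event all simulated answers are correct.

- Where $\|\xi\|>3R$, neither function depends on the hidden vectors.
- At any other point that is not bad, Lemma 2(2) shows that the true and simulated $\hat H-\hat S$ agree in a neighbourhood.
- A simulated proximal point therefore satisfies the optimality condition of the true proximal problem. That problem is strongly convex by (12), so the point is its solution.
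- Consider a call of $\hat S$ with $\|\xi\|\le3R$ and current level $k$. Near the query, each level $k'\ge k$ has at most $n/64$ coordinates with $z_j^{k'}>\alpha$, so $P_{k'}\le1/32$. The summands of $S$ above level $k$ thus vanish in both the true and the simulated function. In the other summands, a vector that is still unrevealed enters only through $b_j(s^k)\chi(y_j^k)$, where $b_j(s^k)=b_j'(s^k)=0$.

By induction, the true and simulated runs coincide. An output point with $\|\xi\|\le3R$ has at most $n/64$ coordinates with $z_j^K>\alpha$. Hence $P_K\le n^{-2}\cdot\frac n{64}\cdot2n=\frac1{32}$. $\square$

### D.3 RESCALING

Put $C_1=\max\{72C_0,32\}$, $\eta_1=1/(60C_1)$ and $\eta_0=\eta_1/128$. Define

$$\rho_0=\min\{\rho,\eta_1\Delta/\varepsilon\},\qquad\beta=\frac{\delta_c\rho_0}\varepsilon,\qquad\hat n=\min\Big\{\beta,\ \beta^{2/3},\ \sqrt{\Lambda\rho_0/\varepsilon}\Big\},$$

$$n=\lceil\hat n\rceil,\qquad\lambda=C_1\rho_0/\hat n,\qquad\varrho=\rho/\lambda.$$

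If $\hat n<1$, then $\hat n=\beta$ and $n=1$. Otherwise $n\le2\hat n$. In both cases,

$$\hat n\sqrt n\le2\beta,\qquad\hat nn\le\frac{2\Lambda\rho_0}\varepsilon,\qquad\lambda n\le C_1\max\Big\{2\rho_0,\frac\varepsilon{\delta_c}\Big\}\le\frac\Delta{30\varepsilon}.\tag{13}$$

Let $K=\lfloor\Delta/(30\varepsilon\lambda n)\rfloor$ if $\rho_0=\rho$, and $K=1$ otherwise. Set

$$h(x)=6\varepsilon\lambda\,\hat H(x/\lambda),\qquad h_S(x)=6\varepsilon\lambda\,\hat S(x/\lambda).$$

**The assumptions hold.** By (12) and (13), the initial gap is at most $\Delta$, and

$$\|\nabla^2h_S\|\le\delta_c/2,\qquad\|\nabla^2(h-h_S)\|\le\Lambda/6.$$

Start with $r_c=h_S$ and the other two summands in (1) equal to zero. Add $h-h_S$ to $r_g$ if $\ell\le\delta_g$, and to $h_1$ otherwise. Since $\max\{\ell,\delta_g\}\ge\Lambda/3$, Assumptions 2 and 3(a) hold. We may take $f_1=h_1$ and $g_1=0$.

**The budget is too small.** Each request reduces to at most two requests allowed in Lemma 4, and only calls of $r_c$ involve $\hat S$. For both choices of $K$,

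$$Kn\ge\eta_1\frac{\Delta\hat n}{\varepsilon\rho_0}\ge\eta_1\mathcal N(\delta_c).$$

The last step holds because $\Delta\hat n/(\varepsilon\rho_0)$ is expression (3) with $\rho_0\le\bar\rho$ in place of $\bar\rho$. Thus Lemma 4 applies. By averaging, we fix hidden vectors for which its conclusion holds with probability at least $0.9$ over the algorithm's randomness.

**The output fails.** Work on this event in the unscaled variables, and let $\bar x$ be any output point. If $\|\bar\xi\|\ge R$, Lemma 3 applies to the whole ball of radius $\varrho$ around $\bar x$. Suppose now that $\|\bar\xi\|<R$.

- Let $\rho_0=\rho$. Then $\varrho\le n/32$. Take the first $k$ with $P_k(\bar x)\le3/32$, which exists because $P_K(\bar x)\le1/32$. Since $P$ is $\frac1n$-Lipschitz, $P_k\le1/8$ and $\omega_k=1$ on the ball of radius $\varrho$. Lemma 3 again applies to the whole ball.
- Let $\rho_0<\rho$. Then $K=1$. If the output list has diameter at most $\varrho$, all its points have $\|\xi\|<2R$, and hence $P_1\le1/32$. Lemma 3 applies to the list.

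After rescaling, the convex combinations in question have norm greater than $\varepsilon$. This proves the main statement and items 1 and 2.

For item 3, take $\rho=\infty$, so that $K=1$. Use $H$ and $S$ in place of $\hat H$ and $\hat S$, with no hidden vectors. Reveal coordinates by the rule in Lemma 4. The comparison of true and simulated answers made there shows, by induction, that the answers and the points of a zero-respecting method vanish in all unrevealed coordinates. Hence $P_1\le1/32$ at every output point. By Lemma 2(3), every convex combination of the gradients of $H$ at these points has norm at least $1/(2\sqrt2)>1/6$. $\square$

## E PROOF OF COROLLARY 2

Under Assumption 3(a), Algorithm 1 and its analysis use only two facts about $\nabla r_f$ and $\nabla r_g$: they are Lipschitz vector fields, and they sum to $\nabla(h-h_1)$. Replace them by

$$(\nabla_x(h-h_1),\,0)\qquad\text{and}\qquad(0,\,\nabla_y(h-h_1)),$$

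and read $\nabla F$ as $\nabla h_1$ plus the fields that are not skipped. The Lipschitz constants are at most $2\delta_x$ and $2\delta_y$, and $\ell+2\delta_x+2\delta_y\le5\ell$. Corollary 1 gives both upper bounds.

For a lower bound, build the instance of Appendix D.3 inside the chosen block. Use $\Lambda=\ell$ and the similarity constant of that block. Put $h-h_1=h_S$ and $h_1=h-h_S$. The mixed Hessian and the other block's oracle are identically zero, so the proof of Theorem 2 applies unchanged. $\square$
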